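# LEARNING EXPONENTIALLY LARGE REGULAR DECISION PROCESSES IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Reinforcement Learning (RL) in Regular Decision Processes (RDPs), non-Markovian environments whose memory is a hidden finite automaton. A cascade of small automata describes such a memory compactly. However, it can have exponentially many states, and state-merging algorithms construct them one at a time. We show how to learn such a cascade in polynomial time, with unknown components and unknown wiring. We require that each update and output reads a bounded number of components, and that the values of each component are *convexly separated* by the probabilities of a bounded number of languages. The learner is not told which languages these are. Given a planner, we obtain an offline Probably Approximately Correct (PAC) bound under single-policy concentrability, and square-root regret online. Neither bound depends on the number of joint states or on a minimum occupancy. We also prove a dichotomy: whenever the convex hulls of the permitted probabilities intersect, learning is intractable unless one-way functions do not exist.

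## 1 INTRODUCTION

An RL agent often has to remember events that its current observation does not show. Regular Decision Processes (Brafman and De Giacomo, 2019) model this memory as a hidden finite automaton driven by actions and observations. An RDP can be learned offline by merging histories whose futures have similar distributions (Cipollone et al., 2023). The language metric of Deb et al. (2025) makes these comparisons efficient.

The remaining obstacle is the number of states. An environment that remembers $N$ facts can need $2^N$ states, even when each fact follows a simple rule. The paper introducing ADACT–L (Anonymous, n.d.) proposes to represent the automaton as a *cascade* of a known *prior* and one unknown remainder. This makes the remainder smaller. Still, ADACT–L enumerates the joint states, and its sample bound contains the inverse of their smallest occupancy. Both can be exponential in $N$. That paper also observes that methods for factored MDPs do not apply, because the factors are hidden. We ask whether an entire unknown cascade can be learned at a cost polynomial in its number of components.

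Our first contribution is a positive answer. Consider pools of histories in which one component has a fixed value and the others vary arbitrarily. We assume that a few languages distinguish the pools belonging to different values. For cascades with bounded dependencies, we then learn in polynomial time a model that evaluates every sufficiently covered policy (Theorem 1). The automaton may have cycles, and a local form of concentrability suffices. The same method gives square-root regret online with no coverage assumption (Theorem 2). To our knowledge, these are the first polynomial-time learning guarantees for RDPs with exponentially many hidden states.

Our second contribution shows why the assumption has to concern pools. Suppose that every component has its own language, which distinguishes any two *individual* histories that differ in that component. Learning is then cryptographically hard. More generally, among conditions that prescribe finite sets of language probabilities for the two values of a component, the tractable ones are exactly those with disjoint convex hulls (Theorem 3).

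### 1.1 RELATED WORK

**RDPs and cascades** State merging with PAC guarantees goes back to Ron et al. (1998) and Clark and Thollard (2004). Its uses in RL, online (Ronca and De Giacomo, 2021; Ronca et al., 2022) and offline (Cipollone et al., 2023; Deb et al., 2025), take time at least linear in the number of states learned. Our online algorithm follows Ronca et al. (2022) in switching to a reference policy when the learned automaton is undefined. Murjani and Patel (2026) decide whether a policy distinguishes two given RDPs. Cascades originate with Krohn and Rhodes (1965). Ronca et al. (2023) bound their supervised sample complexity in terms of the components, without an efficient algorithm. Rajaraman et al. (2026) handle exponentially large semiautomata using an oracle for intermediate states.

**Factored and partially observable models** Factored MDPs with *observed* factors are learnable given a planner (Kearns and Koller, 1999), even when the structure is unknown (Strehl et al., 2007; Rosenberg and Mansour, 2021). From Strehl et al. we take the idea of comparing unions of candidate parent sets. Misra et al. (2021) allow latent factors that can be decoded from the current observation. Our components may remain silent for many steps. Zhang and Jiang (2025) give statistical guarantees for off-policy evaluation in revealing POMDPs by maximising likelihood over a model class. Representing a state by probabilities of future events is the idea of predictive state representations (Littman et al., 2001).

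**Reliable learning** Rivest and Sloan (1988; 1994) learn circuits from a teacher who labels each gate. They prevent errors from compounding by answering "I don't know", and we use the same principle; see also Li et al. (2008). Here no component is labelled, and the evidence for one component may depend on all the others. Our use of Helly's theorem resembles the safe areas of multidimensional Byzantine agreement (Mendes and Herlihy, 2013; Vaidya and Garg, 2013). Our lower bound follows the cryptographic approach of Kearns and Valiant (1994), with masking in the spirit of Ishai et al. (2003).

## 2 PRELIMINARIES

**Notation** Distances between vectors are in the maximum norm, and $\operatorname{conv}$ denotes convex hull. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors, including those in $1/\delta$. Appendix A lists the constants used in the proofs.

### 2.1 LANGUAGE METRICS

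Let $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$ be finite sets of actions, observations and rewards. Let $\Gamma$ be the alphabet of triples $ao/r$, and fix a *look-ahead* $\ell\ge1$. A *language* is an efficiently computable function $X:\Gamma^\ell\to[0,1]$. Ordinary languages are the indicator functions. For a distribution $P$ on $\Gamma^\ell$, write $P(X)$ for the expectation of $X$. The language metric of a finite set $\mathcal X$ of languages is
$$L_{\mathcal X}(P,P')=\max_{X\in\mathcal X}|P(X)-P'(X)|.$$

### 2.2 REGULAR DECISION PROCESSES AND CASCADES

An RDP has a finite set of hidden states, an initial state $u_0$, a transition function $\tau$ and an output function $\theta$. At step $t$ the agent chooses $a_t$ and receives the *outcome* $o_t/r_t\sim\theta(u_{t-1},a_t)$. The state then becomes $u_t=\tau(u_{t-1},a_to_t)$. We consider only states that some policy reaches with positive probability. Policies may depend on the entire history. The value $V^\pi$ is the expected reward of $\pi$ over $H$ steps, and $V^*=\max_\pi V^\pi$.

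**Automata cascades** The automaton is a cascade $\mathbf A_{\mathsf p}\ltimes\mathbf A_1\ltimes\cdots\ltimes\mathbf A_N$, with states $u=(p,u^1,\dots,u^N)$. Each component updates its value from the input $ao$, its own value and the values preceding it. The prior $\mathbf A_{\mathsf p}$ has $U_{\mathsf p}$ states and a known transition function $\tau_{\mathsf p}$. It may be trivial. All other components are unknown.

The cascade is *$k$-local*, for $k\ge1$, if:

- for every $p$, $ao$ and $i$, the next value of component $i$ is a function of at most $k$ components;
- for every $p$ and $a$, the distribution $\theta(u,a)$ is a function of at most $k$ components.

These sets of components may vary with $p,a,o,i$. Our algorithms never use the order of the cascade, so they also permit feedback between components.

### 2.3 OFFLINE RL IN RDPS

The dataset $\mathcal D$ contains $2n$ independent episodes of length $T+2\ell$, where $T\ge1$. They are generated by an unknown behaviour policy $\pi^{\mathsf b}$. We assume that for each prior state, $\pi^{\mathsf b}$ is a function of at most $k$ components. The uniform policy is an example. Let $P_u$ be the distribution of the next $\ell$ letters when $\pi^{\mathsf b}$ is followed from $u$.

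Let $d^\pi$ be the distribution of $(u_{t-1},a_t,o_t)$ under $\pi$, averaged over $t=1,\dots,H$. Define $d^{\mathsf b}$ in the same way for $\pi^{\mathsf b}$, averaging over $t=1,\dots,T$. The single-policy concentrability of $\pi$ is
$$C^\pi_{\mathbf R}=\max_{u,a}\frac{d^\pi(u,a)}{d^{\mathsf b}(u,a)},$$
with $0/0=0$. When $T=H$, it is at most the usual coefficient, which compares occupancies at each timestep.

## 3 NEW TECHNIQUES AND CONCEPTS

We first state the assumption that makes hidden components learnable. We then define the coverage coefficient and the kind of model that we learn.

### 3.1 Convex separation of components

A *view* is a tuple $Y$ of $s\ge1$ languages from $\mathcal X$. The *profile* $P_u(Y)\in[0,1]^s$ lists their probabilities at state $u$.

**Definition 1.** Let $\mu\in(0,1]$. The set $\mathcal X$ *$(s,\mu)$-separates* the cascade if, for every prior state $p$ and component $i$, there is a view $Y_{p,i}$ for which the non-empty sets
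$$\mathcal K(p,i,q)=\operatorname{conv}\{P_u(Y_{p,i}) : u\text{ has prior state }p\text{ and }u^i=q\}$$
are at distance at least $\mu$ from one another as $q$ varies.

Equivalently, the language metric of $Y_{p,i}$ distinguishes every mixture of states with $u^i=q$ from every mixture with $u^i=q'\ne q$. The learner knows $\mathcal X,s,k,\mu$, but not the views $Y_{p,i}$.

States that agree on component $i$ need not have similar profiles. They can be much further apart than states that disagree on it. Thus no threshold on the language metric decides whether two histories give a component the same value.

**Example 1.** A workshop has $N$ items, and flip-flop $i$ records whether item $i$ is held. Action $\mathit{get}_i$ sets it if an unknown condition on $k-1$ earlier items holds, and $\mathit{drop}_i$ clears it. Action $\mathit{use}_i$ succeeds with probability $2/3$ if the item is held and $1/3$ otherwise. Nothing else is observed. There are up to $2^N$ states. Under uniform behaviour and with $\ell=1$, the languages "$\mathit{use}_i$ is played and succeeds" give separation with $s=1$ and $\mu=1/(9N)$.

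Components need not be small. A single remainder that is distinguishable in the language metric can be separated with $s=1$, at a polynomial loss in $\mu$ (Appendix E).

### 3.2 Local concentrability and partial models

Let $\mathbb G\subset[0,1]^s$ be the grid whose coordinates are multiples of $1/\lceil8/\mu\rceil$. Rounding to $\mathbb G$ moves a point by at most $\mu/16$. Let $\phi_Y(u)$ be the rounding of $P_u(Y)$.

A *local event* is a set of steps $(u,a,o)$ obtained by fixing the prior state, the action, and $\phi_Y(u)$ for at most $2k$ views $Y$. It may additionally fix both $o$ and $\phi_{Y'}(\tau(u,ao))$ for one view $Y'$. The *local concentrability* is
$$C^\pi=\max_{E\text{ local}}\frac{d^\pi(E)}{d^{\mathsf b}(E)}\ \le\ C^\pi_{\mathbf R}.$$
The inequality holds because the law of $o$ given $(u,a)$ does not depend on the policy. The gap can be exponential (Appendix E).

A *partial model* has an initial state, a partial transition function and outcome probabilities $\underline\theta$ that sum to at most one. Both functions are efficiently computable. The model *halts* with the missing probability, and whenever a transition is undefined. It is *sound* if
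$$\underline\theta(y\mid x,a)\le\theta(y\mid u,a)\quad\text{for all }a,y$$
after every history that it can generate, where $x$ is its state and $u$ is the true state.

Let $\operatorname{halt}(\pi)$ be its probability of halting within $H$ steps under $\pi$. Let $\underline V^\pi$ and $\overline V^\pi$ be its values when each step without an outcome pays $0$ and $1$, respectively.

A sound model can be coupled with the RDP by accepting each true outcome with probability $\underline\theta/\theta$. Its trace is then a prefix of the true trace. Hence
$$\underline V^\pi\le V^\pi\le\overline V^\pi\le\underline V^\pi+H\operatorname{halt}(\pi).\tag{1}$$
Both bounds on $V^\pi$ can be estimated by simulating the model.

## 4 ALGORITHM AND PAC ANALYSIS

The algorithm CASCADE has two stages. The first learns to simulate the behaviour policy. The second uses this simulator to build a model that transfers to other policies. Put $m=T+\ell$ and
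$$K=U_{\mathsf p}\left(\frac{12|\mathcal X|}{\mu}\right)^{s(s+1)k},\qquad L=\log\frac{16K^2|\Gamma|nm}{\delta},\qquad M=\left\lceil\frac{512L}{\mu^2}\right\rceil .$$

**Tracking** A *configuration* $x$ consists of a prior state and a value $x_Y\in\mathbb G\cup\{\star\}$ for each view $Y$. The initial configuration $x_0$ has the initial prior state and all values $\star$. For a set $R$ of views, the *pattern* $x|_R$ records the prior state, $R$, and the values on $R$. A *scope* is a set of at most $k$ views.

For each pattern with $|R|\le(s+1)k$ and each input $ao$, we keep a *pool* $\mathcal Z(x|_R,ao)$ of suffixes in $\Gamma^\ell$. A pool is *full* when it holds $M$ suffixes, and it never changes afterwards.

The transition $\hat\tau(x,ao)$ is defined when all the pools $\mathcal Z(x|_R,ao)$ are full. The prior state moves by $\tau_{\mathsf p}$. To update a view $Y$, form for each scope $S$ the set
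$$\mathcal C_S=\operatorname{conv}\{\text{empirical $Y$-profile of }\mathcal Z(x|_R,ao) : R\supseteq S,\ |R|\le(s+1)k\}.\tag{2}$$
Any $s+1$ of these sets share a point, obtained by taking $R$ to be the union of their scopes. Helly's theorem states that finitely many convex sets in $\mathbb R^s$ with this property have a common point. We compute the lexicographically least common point by linear programming, and round it to obtain the new $x_Y$. In this way the update is consistent with the correct scope without identifying it.

For each pattern with $|R|\le2k$, one *counter* records the actions taken, and one counter for each action records the outcomes. A counter with $j$ records has *width* $w=\sqrt{L/j}$. Its lower estimate for a symbol $y$ is $\operatorname{low}(y)=\max\{0,\text{frequency of }y-w\}$. An empty counter has $w=\infty$ and $\operatorname{low}=0$. Define
$$\underline\theta(y\mid x,a)=\max_S\min_{S'}\ \operatorname{low}\big(y;\ x|_{S\cup S'},a\big),\tag{3}$$
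where $S,S'$ range over scopes. The action counters define $\underline\pi^{\mathsf b}$ in the same way. If the resulting values sum to more than one, we set them to zero.

---
**Function** TRACK($e$, $m$)

*All changes to pools and counters take effect at the end of the episode.*

1. $x\leftarrow x_0$
2. **for** $t=1,\dots,m$ **do**
3. &emsp; record $a_t$ and $o_t/r_t$ in the counters of $x$
4. &emsp; **if** some pool $\mathcal Z(x|_R,a_to_t)$ is not full **then** add $e_{t+1:t+\ell}$ to the first such pool and **return**
5. &emsp; $x\leftarrow\hat\tau(x,a_to_t)$

---

**Merging** A configuration determines the true state, but it also carries other information about the history. A policy that visits only well-covered states can therefore reach unfamiliar patterns. The second stage removes this problem. It uses simulation to *label* individual histories with estimates of their true profiles, and then merges the labels into classes.

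A *labelled step* is a triple $(z,ao,z')$, where $z,z'$ are consecutive labels in an episode and $ao$ is the input between them. We call $z$ its source and $z'$ its target.

---
**Function** CASCADE($\mathcal D$, $\mathbf A_{\mathsf p}$, $\mathcal X$, $s$, $k$, $\mu$, $\delta$)

1. split $\mathcal D$ into halves $\mathcal D_1,\mathcal D_2$
2. **for** $e\in\mathcal D_1$ **do** TRACK($e$, $T+\ell$)
3. **for** $e\in\mathcal D_2$ and $t=0,\dots,T$, while the configuration $x_t$ given by $\hat\tau$ is defined, **do**
4. &emsp; simulate $M$ runs of $\ell$ steps from $x_t$ using $\hat\tau,\underline\theta,\underline\pi^{\mathsf b}$
5. &emsp; **if** more than $\mu M/16$ runs halt **then** go to the next episode
6. &emsp; label time $t$ with its prior state and the rounded empirical profile $z_Y$ of each view $Y$, scoring halted runs as $0$
7. for each $(p,Y)$, partition the values $z_Y$ occurring with prior state $p$ into the finest *classes* such that values within $\mu/2$ share a class
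8. **while** the merging rule applies **do** merge the two classes
9. **return** the class model

---

*Merging rule.* Fix $p$, $ao$, $Y$ and two distinct classes $c,c'$ of $(\tau_{\mathsf p}(p,ao),Y)$. Merge them if the following holds for **every** scope $S$. There are two labelled steps from prior state $p$ on input $ao$, whose sources have the same classes on $S$, and whose targets have classes $c$ and $c'$ at $Y$.

*Class model.* A state $x$ consists of a prior state and one class for each view. The initial state is given by any label at time $0$. If there is no label, the model halts immediately.

On input $ao$, view $Y$ receives the class $c$ with the following property: for every scope $S$, some labelled step on $ao$ has source pattern $x|_S$ and target class $c$ at $Y$. At most one class qualifies, since two would have been merged. If none qualifies for some view, the transition is undefined.

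Outcomes follow (3) with new counters. These are indexed by patterns of classes, record the outcome following each labelled time, and have width $\sqrt{KL/j}$.

**Theorem 1.** *Suppose that the cascade and the behaviour policy are $k$-local, and that $\mathcal X$ $(s,\mu)$-separates the cascade. CASCADE runs in time polynomial in $K,|\Gamma|,T,\ell,n$ and $\log(1/\delta)$. With probability at least $1-\delta$, it returns a sound partial model such that, for all policies $\pi$ and horizons $H$,*
$$\operatorname{halt}(\pi)\le\tilde{\mathcal O}\left(\frac{|\Gamma|^3K^{3/2}H}{\mu^2}\sqrt{\frac{\ell\,C^\pi}{n}}\right).$$
*On this event, any maximiser $\hat\pi$ of $\underline V$ satisfies $V^{\hat\pi}\ge V^\pi-\varepsilon$ for every $\pi$ such that*
$$n\ge\tilde{\mathcal O}\left(\frac{|\Gamma|^6K^3\,\ell\,H^4\,C^\pi}{\mu^4\varepsilon^2}\right).$$

The proof is in Appendix B. For fixed $s$ and $k$, all these bounds are polynomial. In Example 1 they are polynomial in $N$. Learning and policy evaluation use no oracle. Maximising $\underline V$ is a planning problem in a known, succinctly described MDP. This is hard in general, and we leave it to a planner, as is customary for factored MDPs.

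The first stage alone suffices for online learning, as shown in Appendix C.

**Theorem 2.** *Suppose that the cascade is $k$-local and is $(s,\mu)$-separated under a reference policy $\pi^{\mathsf b}$. Suppose that $\pi^{\mathsf b}$ depends only on the state, that the agent can execute it, and that episodes may be prolonged by $\ell$ unscored steps. There is an algorithm using polynomial time and one planner call per episode whose policies satisfy, with probability at least $1-\delta$,*
$$\sum_{j=1}^n\big(V^*-V^{\pi_j}\big)\le\tilde{\mathcal O}\left(\frac{\sqrt{|\Gamma|^3KH^3n}}{\mu}\right).$$

## 5 LIMITS OF EFFICIENT LEARNING

We now ask whether the convex hulls in Definition 1 are needed. Fix finite non-empty sets $W_0,W_1\subset[0,1]^s$ of rational points. A cascade with binary components has *type $(W_0,W_1)$ at scale $\alpha>0$* if the following holds. For each prior state $p$ and each component $i$ that takes both values at $p$, there are a view $Y$ and a number $\beta\ge\alpha$ with
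$$P_u(Y)\in\beta\,W_{u^i}\quad\text{for all }u\text{ with prior state }p.$$

**Theorem 3.**

*(a) If $\operatorname{conv}W_0$ and $\operatorname{conv}W_1$ are at distance $\mu_0>0$, every cascade of this type is $(s,\min\{1,\alpha\mu_0\})$-separated. Theorems 1 and 2 therefore apply under their locality assumptions.*

*(b) Suppose that the hulls intersect and that one-way functions exist. There are a constant $k$ and a family of $k$-local flip-flop cascades of this type, with a size parameter $\lambda$, such that:*

- *$N,U_{\mathsf p},|\Gamma|,|\mathcal X|,1/\alpha$ and $H=T=\ell$ are polynomial in $\lambda$;*
- *the behaviour policy is uniform, and $C^\pi_{\mathbf R}\le2$ for every $\pi$;*
- *no polynomial-time learner outputs, with probability at least $3/4$ on every member, a circuit computing a $1/4$-optimal policy. The same holds for outputting a sound partial model with $\operatorname{halt}(\pi^{\mathsf b})\le1/2$.*

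The proof is in Appendix D. As an example, take $W_0=\{1/2\}$ and $W_1=\{0,1\}$. Any two distinct states with the same prior state are then at language distance at least $\alpha/2$. These are all the pairs that ADACT–L compares. Thus distinguishability permits learning in time polynomial in the number of states, but not in the number of components.

## 6 CONCLUSIONS

Local cascades with convexly separated components can be learned in polynomial time, and pairwise distinguishability cannot replace convex separation. Our polynomials have large degree and have not been optimised. In particular, the sample bound is polynomial in $|\mathcal X|$, whereas that of ADACT–L is logarithmic in it. The learned model has polynomial description size, but it need not be a smallest cascade. We leave open whether convex separation suffices when $s$ is unbounded.

# A NOTATION

| Symbol | Meaning |
|---|---|
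| $m$ | Steps tracked per episode: $T+\ell$ offline, $H$ online |
| $K,L,M$ | Pattern bound, logarithmic factor and pool size (Section 4) |
| $B=1040K\lvert\Gamma\rvert L^2/\mu^2$ | Bound on the total expected cost (Lemma 8) |
| $\rho=2^{16}\lvert\Gamma\rvert^2\ell B/(\mu^2n)$ | Threshold for a heavy local event (Appendix B.1) |

Since $|\mathbb G|\le(10/\mu)^s$, the number of patterns is at most
$$U_{\mathsf p}\big(|\mathcal X|^s(|\mathbb G|+1)+1\big)^{(s+1)k}\le K.$$
Hence there are at most $K|\Gamma|$ pools, $2K|\Gamma|$ first-stage counters and $2K^2|\Gamma|$ local events.

Suppose that an update, an outcome distribution or an action distribution at prior state $p$ depends on a set $I$ of at most $k$ components. Its *true scope* is $S^*=\{Y_{p,i}:i\in I\}$.

# B TECHNICAL LEMMAS

A model can be run with actions supplied by a policy. The first-stage model can also be run with actions drawn from $\underline\pi^{\mathsf b}$. Only in this second mode does it consult action counters.

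For a fixed mode, define the *cost* of a trace as follows. It is $1$ if a transition of the model is undefined along the trace. Otherwise it is $\min\{1,\sum w^2\}$, where the sum runs over all steps and all counters consulted in (3) at each step.

Let $c_j$ be the cost of the first $m$ steps of the $j$-th episode given to TRACK, computed from the tables before that episode. Offline we use the second mode, and online the first. Let $\bar c_j$ be the expectation of $c_j$ given the earlier episodes.

**Lemma 4.** *The following hold together with probability at least $1-3\delta/4$.*

- *(G1) If a full pool holds suffixes $e_1,\dots,e_M$ that started at states $v_1,\dots,v_M$, then $\big|\frac1M\sum_j(X(e_j)-P_{v_j}(X))\big|\le\mu/8$ for all $X\in\mathcal X$.*
- *(G2) For each counter, symbol $y$ and $j$, the number of occurrences of $y$ in the first $j$ records is within $\sqrt{jL}$ of the sum of its conditional probabilities. In the second stage, this refers to counters indexed by patterns of labels before any merging.*
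- *(G3) $\sum_j\bar c_j\le2\sum_jc_j+2L$.*
- *(G4) In each batch of simulations, the halted fraction and the mean score of each language are within $\mu/32$ of their expectations.*

*Proof.* The decision to store a suffix or symbol is made before it is generated. In the second stage this is seen by revealing each episode one step at a time, and running the simulations for time $t$ before revealing step $t+1$. The sums in (G1) and (G2) are therefore martingales, with each increment confined to an interval of length one. By the Azuma–Hoeffding inequality, each individual statement in (G1), (G2) and (G4) fails with probability at most $2e^{-L}$.

For (G3), use $e^{-c}\le1-(1-1/e)c$ on $[0,1]$. It gives $\mathbb E\exp\big((1-1/e)\sum\bar c_j-\sum c_j\big)\le1$. By Markov's inequality, (G3) fails with probability at most $e^{-L}$.

The four items contain at most $K^2|\Gamma|$, $3K|\Gamma|nm$, $1$ and $Knm$ statements, respectively. The total is at most $6K^2|\Gamma|nm$, and a union bound concludes. ∎

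We assume (G1)–(G4) from now on.

**Lemma 5.** *Let $f$ be a real function on sets of views. Suppose that for some scope $S^*$ we have $f(S^*\cup S)\in[b,b']$ for all scopes $S$. Then $\max_S\min_{S'}f(S\cup S')\in[b,b']$.*

*Proof.* Choose $S=S^*$ for the lower bound and $S'=S^*$ for the upper bound. ∎

A configuration $x$ *matches* a state $u$ if they have the same prior state $p$ and, for every $i$, one of the following holds:

- $x_{Y_{p,i}}$ is within $\mu/4$ of $\mathcal K(p,i,u^i)$;
- $x_{Y_{p,i}}=\star$ and $u^i=u_0^i$.

By separation, if two matching configurations have the same prior state $p$ and agree at $Y_{p,i}$, their states agree on component $i$.

**Lemma 6.** *At any point of the first stage, and along any possible history, every defined configuration matches the true state. Moreover, if $x$ matches $u$, then*
$$\theta(y\mid u,a)-2w\le\underline\theta(y\mid x,a)\le\theta(y\mid u,a),\tag{4}$$
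*where $w$ is the largest width consulted. The same holds for $\underline\pi^{\mathsf b}$ and $\pi^{\mathsf b}$.*

*Proof.* We use induction on the number of processed episodes, and then on the length of the history. The configuration $x_0$ matches $u_0$.

Suppose that $x$ matches $u$ and that $\hat\tau(x,ao)$ is defined. Let $\tau(u,ao)$ have prior state $p'$ and value $q$ in component $i$. Let $S^*$ be the true scope of this update.

Consider a pool $\mathcal Z(x|_R,ao)$ with $R\supseteq S^*$. By induction, each of its suffixes was stored after input $ao$ at a state that agrees with $u$ on the prior and on all components read by the update. Each suffix therefore starts at a state with prior state $p'$ and value $q$ in component $i$. By (G1), the empirical $Y_{p',i}$-profile of the pool is within $\mu/8$ of $\mathcal K(p',i,q)$.

This neighbourhood is convex, so it contains $\mathcal C_{S^*}$ and hence the common point chosen by the algorithm. After rounding, the distance is at most $3\mu/16\le\mu/4$. Thus the new configuration matches the new state.

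For (4), let $S^*$ be the true scope of $\theta(u,a)$. Every record in a counter $(x|_R,a)$ with $R\supseteq S^*$ has conditional law $\theta(u,a)$. By (G2), its lower estimate satisfies the bounds in (4). Lemma 5 now applies. The argument for actions is the same. ∎

**Lemma 7.** *Suppose that a model satisfies (4) along all possible histories on which its state is defined. Run it for $j$ steps, in either mode, from such a history. It halts with probability at most $4|\Gamma|\sqrt{j\,\mathbb E[\mathrm{cost}]}$, where the cost is that of the next $j$ steps of the true process.*

*Proof.* Use the coupling behind (1). In the second mode, actions are accepted or rejected in the same way as outcomes. There are at most $2j$ draws. By (4), a draw is rejected with conditional probability at most $2|\Gamma|w$.

Call a draw *early* if the model's state is defined and the sum of squared widths, including those for this draw, is below one. This is determined before the draw. If the model halts for any reason other than an early rejection, the cost is one.

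By Cauchy–Schwarz, the sum of $w$ over early draws is at most $\sqrt{2j\cdot\mathrm{cost}}$. By Jensen's inequality, the halting probability is at most
$$\mathbb E[\mathrm{cost}]+2|\Gamma|\sqrt{2j\,\mathbb E[\mathrm{cost}]}\le4|\Gamma|\sqrt{j\,\mathbb E[\mathrm{cost}]}.\qquad∎$$

**Lemma 8.** *We have $\sum_{j=1}^n\bar c_j\le B$. Offline, the expected cost of a fresh behaviour trace of length $m$ after the first stage is at most $B/n$.*

*Proof.* Each episode with an undefined transition adds a suffix to a pool. There are at most $K|\Gamma|M$ such episodes.

In any other episode, the cost is at most the sum over visited counters of $\min\{1,Lv/b\}$. Here $b$ is the counter's earlier number of records and $v$ is its number of new records. For $b\ge1$,
$$\min\{1,Lv/b\}\le2L\log(1+v/b).$$
The logarithms telescope. Including its first episode, each counter contributes at most $1+2L\log(nm)\le1+2L^2$. Therefore
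$$\sum_jc_j+L\le K|\Gamma|M+2K|\Gamma|(1+2L^2)+L\le520K|\Gamma|L^2/\mu^2,$$
and (G3) gives the first claim.

A defined transition never changes, and widths never increase. The cost of a fixed trace is thus non-increasing over episodes. Offline, all traces have the same law, so the final expected cost is at most every $\bar c_j$. ∎

### B.1 Proof of Theorem 1

Condition on the first stage. Call an episode *clear* if, for all $t=0,\dots,T$, the configuration $x_t$ is defined and a simulation from it halts with probability at most $\mu/32$.

**Lemma 9.** *Every label $z$ at a state $u$ satisfies $\|z_Y-P_u(Y)\|\le3\mu/16$ for all $Y$. A clear episode is labelled at all times $0,\dots,T$. A fresh episode is clear with probability at least $1-\rho/2$.*

*Proof.* When a label is produced, (G4) bounds the halting probability by $\mu/16+\mu/32$. By the coupling, this also bounds the bias of each language score. Sampling adds at most $\mu/32$ and rounding adds at most $\mu/16$. The total is $3\mu/16$. The second claim follows directly from (G4).

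By Lemma 8, some $x_t$ is undefined with probability at most $B/n$. Now consider the first $t\le T$, if any, at which $x_t$ is defined and its halting probability exceeds $\mu/32$. By Lemma 7, the next $\ell$ steps have conditional expected cost at least $\mu^2/(2^{14}|\Gamma|^2\ell)$. Their cost is at most that of the whole trace of length $m$. Such a time therefore exists with probability at most $2^{14}|\Gamma|^2\ell B/(\mu^2n)$. The two probabilities sum to at most $\rho/2$. ∎

**Lemma 10.** *The class model satisfies (4) along every possible history on which its state is defined. In particular, it is sound.*

*Proof.* We first show that all labelled states in a class of $(p,Y_{p,i})$ have the same value of component $i$. We call this the value of the class.

The claim holds after line 7. By Lemma 9, labels within $\mu/2$ have true profiles within $\mu/2+3\mu/8<\mu$.

Suppose that two classes of $(p',Y_{p',i})$ are merged using $p$ and $ao$. Apply the merging condition to the true scope of the corresponding update of component $i$. The two source states agree on all components read by this update. Their targets therefore have the same value, and the merge preserves the claim.

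Next we show that along any possible history, the model's class at $Y_{p,i}$ has the true value $u^i$. This holds initially. When a transition is defined, the true scope supplies a labelled step whose source agrees with the current state on all components read by the update. Its target class thus has the correct next value.

Finally, consider an outcome counter whose pattern contains the true scope. All its $j$ records have law $\theta(u,a)$. It is a union of at most $K$ counters indexed by unmerged labels, of sizes $j_1,j_2,\dots$. By (G2), the error in its frequency is at most
$$\frac1j\sum_b\sqrt{j_bL}\le\sqrt{KL/j}.$$
Lemma 5 gives (4). ∎

Call a local event $E$ *heavy* if $d^{\mathsf b}(E)\ge\rho$, and *light* otherwise. The probability that $E$ occurs in the first $T$ steps is at least $d^{\mathsf b}(E)$. If $E$ is heavy, an episode is therefore clear and contains $E$ in these steps with probability at least $d^{\mathsf b}(E)/2$.

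Since $n\rho\ge16L$, a Chernoff bound and a union bound give the following, except with probability $2K^2|\Gamma|e^{-L}\le\delta/4$:

- *(G5) Every heavy event $E$ occurs within the first $T$ steps of at least $n\,d^{\mathsf b}(E)/4$ clear episodes of $\mathcal D_2$.*

**Lemma 11.** *Assume (G5). Along a trace that meets no light event, all transitions of the class model are defined. Each counter consulted corresponds to a distinct local event $E$ containing the current step, and its squared width is at most $4KL/(n\,d^{\mathsf b}(E))$.*

*Proof.* Suppose that two labelled states have the same prior state and the same $\phi_Y$. Their profiles are within $\mu/8$, so their labels are within $\mu/8+3\mu/8=\mu/2$. They therefore share a class.

For any state $u$, let $[u]_Y$ be the class of the labelled states with the same prior state and the same $\phi_Y$ as $u$, if there are any. We claim that the model's state is $[u_t]$ at each time $t$.

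The first step belongs to a heavy event, so labels exist and the initial state is $[u_0]$. Consider a step $(u,a,o)$ leading to $u'$. For each view $Y$ and scope $S$, take the local event that fixes the prior state, $ao$, the values $\phi(u)$ on $S$, and $\phi_Y(u')$. This event is heavy, so it occurs at a labelled step. That step has source pattern $[u]|_S$ and target class $[u']_Y$. Hence $[u']_Y$ qualifies in the definition of the transition, which proves the claim.

A consulted counter has the form $([u]|_R,a)$. It receives a record at every labelled occurrence of the local event that fixes the prior state, $a$, and the values $\phi(u)$ on $R$. The bound on its width follows from (G5). ∎

To finish, put $f(E)=1$ for light events and $f(E)=4KL/(n\,d^{\mathsf b}(E))$ for heavy events. By Lemma 11, every trace of length $H$ satisfies
$$\mathrm{cost}\le\sum_{t=1}^H\ \sum_{E\ni(u_{t-1},a_t,o_t)}f(E).$$
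Since $4KL/n\le\rho$, both kinds of event satisfy $d^\pi(E)f(E)\le C^\pi\rho$. Thus $\mathbb E^\pi[\mathrm{cost}]\le2K^2|\Gamma|HC^\pi\rho$. Lemmas 7 and 10 give
$$\operatorname{halt}(\pi)\le4|\Gamma|H\sqrt{2K^2|\Gamma|C^\pi\rho}
=\mathcal O\left(\frac{|\Gamma|^3K^{3/2}LH}{\mu^2}\sqrt{\frac{\ell C^\pi}{n}}\right).$$
By (1),
$$V^{\hat\pi}\ge\underline V^{\hat\pi}\ge\underline V^\pi\ge V^\pi-H\operatorname{halt}(\pi),$$
which yields the sample bound. The events (G1)–(G5) do not depend on $\pi$ or $H$, and they hold together with probability at least $1-\delta$.

For the running time, there are at most $K$ views and $K$ scopes. Each update (2) solves linear programs of size polynomial in $K$ and $M$. There are at most $nmM\ell$ simulated steps and at most $K$ merges. Testing the merging rule and evaluating the class model require only scans of labelled steps and their pairs. ∎

# C ONLINE ALGORITHM

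We prove Theorem 2. Take $m=H$ and omit the action counters. Before episode $j$, the planner finds a policy that maximises $\overline V$ in the model $(\hat\tau,\underline\theta)$. The agent follows this policy while $\hat\tau$ is defined. After an undefined transition, it follows $\pi^{\mathsf b}$ for the rest of the episode, and for at least $\ell$ steps. Call the resulting policy $\pi_j$. The episode is then passed to TRACK.

Every stored suffix is generated by $\pi^{\mathsf b}$. Hence (G1)–(G3), Lemmas 6 and 7, and the first claim of Lemma 8 apply. Actions taken after the model halts do not affect $\overline V$, so $\pi_j$ also maximises it. By (1),
$$V^*\le\overline V^{\pi_j}\le V^{\pi_j}+H\operatorname{halt}(\pi_j).$$
Therefore
$$\sum_{j=1}^n(V^*-V^{\pi_j})\le4|\Gamma|H^{3/2}\sum_{j=1}^n\sqrt{\bar c_j}\le4|\Gamma|H^{3/2}\sqrt{nB}.\qquad∎$$

# D PROOF OF THEOREM 3

Part (a) holds because $\mathcal K(p,i,q)\subseteq\beta\operatorname{conv}W_q$.

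For part (b), the environment evaluates a pseudorandom function, with one flip-flop for each gate. Every gate has to affect the future, so we expose it under a pseudorandom mask. The gates computing the mask must be exposed as well. We therefore use a chain of independently keyed circuits, each masking the previous one. The unmasked end of the chain is reached with exponentially small probability.

**Ingredients** Since the hulls intersect and the points are rational, some rational convex combinations of $W_0$ and of $W_1$ are equal. Hence there are an even constant $J$ and lists $w_q(0),\dots,w_q(J-1)\in W_q$, for $q=0,1$, with the same average $\bar w$.

If one-way functions exist, there is a pseudorandom function family (Goldreich et al., 1986; Håstad et al., 1999). That is, there are efficiently computable functions
$$f_\kappa:\{0,1\}^\lambda\to\{0,\dots,J-1\}$$
such that, for a random key $\kappa$, no polynomial-time oracle algorithm distinguishes $f_\kappa$ from a random function with non-negligible advantage. The stated range is obtained by reducing a $\lambda$-bit output modulo $J$.

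With its key fixed, $f_\kappa$ is computed by a circuit of $G=\operatorname{poly}(\lambda)$ gates of fan-in two. Take keys $\kappa_0,\dots,\kappa_\lambda$, and let circuit $j$ compute $f_{\kappa_j}$.

**Construction** There is one flip-flop for each of $\lambda$ input bits, followed by one for each gate of each circuit, in topological order. All start at zero. The actions are $0$ and $1$.

To *show* flip-flop $i$ with mask $b$ means the following. Emit observation $(i,c)$ with probability $w_{u^i}(b)_c/s$, for $c=1,\dots,s$, and a blank otherwise. Then clear the flip-flop.

The environment runs this program.

1. Emit $\lambda$ fair bits $\xi$, and store them in the input flip-flops.
2. Evaluate circuit $0$, one gate per step. On the next step, pay $1$ if the action equals the lowest bit of $f_{\kappa_0}(\xi)$.
3. In rounds $j=1,\dots,\lambda+1$, emit a fair coin. On tails, clear all gates and go to step 4. On heads:
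   - evaluate circuit $j$, if $j\le\lambda$;
   - emit the name $i$ of a uniformly random gate of circuit $j-1$, clearing the other gates of that circuit;
   - show $i$ with mask $f_{\kappa_j}(\xi)$, or with mask $0$ if $j=\lambda+1$.
4. Show each input flip-flop with mask $0$. Then remain idle.

All other observations are blank, and all other rewards are zero. The prior holds the position in the program and the currently selected gate name. It does not depend on the keys. Let $H=T=\ell$ be the maximum length of the program.

An update reads at most two components, and an output reads at most $k=1+\lceil\log_2J\rceil\ge2$. Actions do not affect the state, so $C^\pi_{\mathbf R}\le2$. Also $V^*=1$.

**Type** Let $X_{i,c}$ be the language of suffixes containing observation $(i,c)$. Let $Y_i=(X_{i,1},\dots,X_{i,s})$.

The prior state determines whether flip-flop $i$ has been written and not yet cleared. If this is not the case, its value is zero. Otherwise it keeps its value until it is cleared, and it is shown at most once. The probability that it will be shown depends only on the prior state and is at least $1/(2G)$. Its mask is already determined by the current state.

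Hence $P_u(Y_i)\in\beta W_{u^i}$, where $\beta\ge1/(2Gs)$ depends only on $p$ and $i$.

**Hardness** Draw the keys independently. Give the learner $n'=\operatorname{poly}(\lambda)$ episodes, and run its policy up to the paying step of a fresh episode. We show that it is paid with probability at most $1/2+\operatorname{negl}(\lambda)$.

For $j=\lambda,\dots,0$, let $\mathcal H_j$ be this experiment with $\bar w$ in place of $w_{u^i}(b)$ in all rounds after round $j$. The real experiment differs from $\mathcal H_\lambda$ only if some episode has $\lambda+1$ heads. This has probability at most $n'2^{-\lambda-1}$.

Fix $j\ge1$. The gates of circuit $j$ are shown only in round $j+1$, whose output in $\mathcal H_j$ does not depend on them. Thus $\mathcal H_j$ uses $\kappa_j$ only through the masks $f_{\kappa_j}(\xi)$ in round $j$. It can be simulated with oracle access to this function.

Replace the oracle by a random function. The strings $\xi$ are distinct except with probability $(n'+1)^22^{-\lambda}$. When they are distinct, the masks are independent and uniform, and each is used once. The observation in round $j$ is then drawn according to $\bar w$, whatever the value of the gate. This is $\mathcal H_{j-1}$.

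The standard hybrid argument, with $j$ chosen uniformly, shows that the real experiment and $\mathcal H_0$ have negligibly different payment probabilities.

In $\mathcal H_0$, the key $\kappa_0$ is used only through the values $f_{\kappa_0}(\xi)$. Replace this function by a random one too. Unless the fresh string has appeared before, the policy is then paid with probability exactly $1/2$.

A learner that returns a $1/4$-optimal policy with probability $3/4$ is paid with probability at least $9/16$. This is a contradiction for large $\lambda$.

Finally, suppose that we are given a sound model with $\operatorname{halt}(\pi^{\mathsf b})\le1/2$. Act uniformly until the paying step. With probability at least $1/2$, the model can generate the history so far and gives positive probability to some outcome of some action. The reward is deterministic, so by soundness this outcome identifies the correct action. In the remaining cases, guess at random. This efficient policy has value at least $3/4$, which reduces the second claim to the first. ∎

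# E EXAMPLES

### E.1 Local and global concentrability

Consider Example 1 with no prerequisites, so that $k=1$, and take $T=6N$. A local event is determined by the action, the observation and at most three items.

At any time $t\ge3N$, three given items have all received a *get* or *drop* action with probability at least $1-3e^{-2}>1/2$. Conditionally on this, their values are independent fair bits. Each combination of three values and an action thus has behaviour occupancy at least $\frac12\cdot\frac1{16}\cdot\frac1{3N}$. It follows that $C^\pi\le96N$ for every policy and horizon.

In contrast, the behaviour policy holds all items with probability at most $2^{-N}$ at any time. For $H=2N$, a policy that collects and keeps all items has $C^\pi_{\mathbf R}\ge2^{N-1}$.

### E.2 Components with many states

Suppose that component $i$ has at most $Q$ values. Suppose also that a family $\mathcal Y$ distinguishes it in the sense used by ADACT–L, with look-ahead $\ell$. That is, for a fixed prior state, $L_{\mathcal Y}$ is zero between states with the same value and at least $\mu$ between states with different values. Form the single language
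$$X=\frac1{|\mathcal Y|}\sum_{X'\in\mathcal Y}\omega_{X'}X',$$
where the weights are independent and uniform on $[0,1]$.

For a fixed prior state and pair of values, the difference between their probabilities of $X$ has density at most $|\mathcal Y|/\mu$. It lies in $(-\eta,\eta)$ with probability at most $2\eta|\mathcal Y|/\mu$. There are at most $U_{\mathsf p}Q^2/2$ such pairs. With probability at least $1/2$, the language $X$ therefore separates the component with margin
$$\eta=\frac{\mu}{2U_{\mathsf p}Q^2|\mathcal Y|}.$$
Adding $\lceil\log_2(N/\delta)\rceil$ independent copies to $\mathcal X$ reduces the failure probability to $\delta/N$.

The case $N=1$ is that of one distinguishable remainder. For general $N$, it is enough to know a list of families that contains one for each component. Theorems 1 and 2 then apply with $s=1$, and for fixed $k$ their bounds are polynomial in $Q$.
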